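# Sharp Bounds on the Objective Increase and Examples of Non-Convergence for the HALS Algorithm with Sparseness and Smoothness Constraints

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The Hierarchical Alternating Least Squares (HALS) algorithm for sparse and smooth Nonnegative Matrix Factorization (NMF) updates a column by clipping an unconstrained minimizer. Kimura and Takahashi showed that this can increase the objective value, and replaced it with a Gauss-Seidel sweep. In this paper, we determine how large the increase can be. We first prove that, when the smoothness penalty is given by a graph Laplacian, one update multiplies the objective value by at most $27/23$, and that this constant is optimal over such penalties. For a whole round with $K$ columns, the worst factor over these penalties and update orders is of order $K$. We then consider second differences of length $N$, for which the worst factor of one update is of order $1+\gamma^{3/4}+\gamma/N$, where $\gamma$ is the normalized smoothness parameter. We finally show that the increases need not die out. For first or second differences, rank one and a sufficiently small lower bound on the entries, there is an open set of data and initial solutions on which the objective value does not converge.

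**key words:** *nonnegative matrix factorization, hierarchical alternating least squares algorithm, smoothness, worst-case analysis, non-convergence*

## 1. Introduction

Nonnegative Matrix Factorization (NMF) approximates a nonnegative $M\times N$ matrix $X$ by $WH^{\rm T}$, where $W=[w_1,\dots,w_K]$ and $H=[h_1,\dots,h_K]$ are nonnegative. To make $H$ sparse and smooth, Cichocki et al. [1], [2] added two penalties to the error. With a lower bound $\epsilon>0$ on the entries, the problem is

$$
\begin{array}{ll}
\text{minimize}& f(W,H)=\frac12\|X-WH^{\rm T}\|_{\rm F}^2+\alpha_{\rm sp}\|H\|_1+\frac{\alpha_{\rm sm}}2\|LH\|_{\rm F}^2\\
\text{subject to}& W\ge\epsilon,\quad H\ge\epsilon .
\end{array}\tag{1}
$$

Here $\alpha_{\rm sp},\alpha_{\rm sm}>0$, and both $\|\cdot\|_1$ and the inequalities are entrywise. The standard choices of $L$ are the $(N-1)\times N$ first-difference matrix $L_1$ and the $(N-2)\times N$ second-difference matrix $L_2$, whose rows are the shifts of $(1,-1)$ and $(-1,2,-1)$. We always assume $L\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. We call $L^{\rm T}L$ a *graph Laplacian* if its off-diagonal entries are nonpositive. This holds for $L_1$ and for graph regularized NMF [3], but not for $L_2$.

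The convergence of exact and proximal block updates for NMF has been studied extensively [4], [5]. The Hierarchical Alternating Least Squares (HALS) algorithm for (1) is of neither kind, because it minimizes over $h_k$ without the constraint and then clips the result. Kimura and Takahashi [6] gave an example in which this step raises the objective value from $6.94$ to $7$. They proposed the Gauss-Seidel HALS (GSHALS) algorithm, and proved that it is monotone and that all its limit points are stationary. In their experiments, the original algorithm was competitive at loose tolerances and stopped making progress at a tight one.

Clipping is also used in projected alternating least squares, where oscillation has been observed [7]. There the difficulty comes from the coupling between columns, and it is absent for $K=1$. We know of no earlier quantitative bound for the clipped smoothing step, and of no proof that it can cause permanent oscillation.

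Our aim is to find out how far the example in [6] can be strengthened. Theorems 1 and 2 give the worst increase for graph Laplacians, in one update and in one round. Theorem 3 gives the worst increase in one update for $L_2$. Theorems 4 and 5 show that, for $K=1$ and small $\epsilon$, the algorithm can locally imitate any continuous vector field, and that its objective value can oscillate forever. All examples are available for arbitrary prescribed $\alpha_{\rm sp},\alpha_{\rm sm}>0$.

## 2. HALS Algorithm with Sparseness and Smoothness Constraints

### 2.1 Update Rule

Let $R_k=X-\sum_{j\ne k}w_jh_j^{\rm T}$, and let $[\cdot]_+$ and $[\cdot]_{\epsilon+}$ denote the entrywise maximum with $0$ and $\epsilon$. We study the algorithm in the form given in [6]:

$$w_k\leftarrow\left[R_kh_k/\|h_k\|^2\right]_{\epsilon+},\tag{2}$$

$$h_k\leftarrow\left[(\|w_k\|^2I+\alpha_{\rm sm}L^{\rm T}L)^{-1}(R_k^{\rm T}w_k-\alpha_{\rm sp}\mathbf 1)\right]_{\epsilon+}.\tag{3}$$

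The update (2) is an exact constrained minimization, so it never increases $f$. A *round* updates each of the $2K$ columns once. Our upper bounds hold for every order, and our examples use

$$w_1\to\cdots\to w_K\to h_1\to\cdots\to h_K.\tag{4}$$

### 2.2 Normal Form of One Update

For an update (3), put

$$\omega=\|w_k\|,\quad\gamma=\frac{\alpha_{\rm sm}}{\omega^2},\quad t=\frac{\alpha_{\rm sp}}{\omega},\quad x=\frac{R_k^{\rm T}w_k}{\omega}-\omega\epsilon\mathbf 1,\quad g=\omega(h_k-\epsilon\mathbf 1)\ge0.\tag{5}$$

Let $Q=\gamma L^{\rm T}L$, $A=I+Q$, $S=A^{-1}$ and $\|v\|_A^2=v^{\rm T}Av$. We define

$$F(g)=\|x-g\|^2+2t\mathbf 1^{\rm T}g+g^{\rm T}Qg\tag{6}$$

and

$$y=Sx,\qquad p=[y-t\mathbf 1]_+,\qquad z=y-p=\min(y,t\mathbf 1).$$

**Lemma 1:** We have $2f=F(g)+c_0$, where $c_0\ge0$ does not depend on $h_k$, and (3) replaces $g$ with $p$. Moreover, for every $g\ge0$,

$$F(g)=\|Qy\|^2+y^{\rm T}Qy+\|g-y\|_A^2+2t\mathbf 1^{\rm T}g,\tag{7}$$

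$$F(p)-F(g)\le z^{\rm T}Qz-(g-y)^{\rm T}Q(g-y),\tag{8}$$

$$F(p)-F(g)\le z^{\rm T}QSQz.\tag{9}$$

*Proof:* The constant $c_0$ is the sum of $\|R_k\|_{\rm F}^2-\|R_k^{\rm T}w_k\|^2/\omega^2$, $2\alpha_{\rm sp}N\epsilon$ and twice the penalties of the other columns. The formula for the update follows from $S\mathbf 1=\mathbf 1$, and (7) follows by completing the square.

The unconstrained minimizer of $F$ is $u=y-t\mathbf 1$. Put $q=p-u=t\mathbf 1-z=[-u]_+$. Then

$$F(p)-F(g)=\|q\|_A^2-\|g-u\|_A^2 .$$

Since $\|g-u\|\ge\|q\|$ and $Q\mathbf 1=0$, this gives (8). Next put $d=g-p$, so that $d^{\rm T}q=g^{\rm T}q\ge0$. The same difference equals $-2d^{\rm T}Aq-\|d\|_A^2$, which is at most $2d^{\rm T}Qz-\|d\|_A^2$. Maximizing over $d\in\mathbb R^N$ gives (9). □

An upper bound $\Gamma\ge1$ on $F(p)/F(g)$ therefore bounds the factor by which $f$ is multiplied. The next lemma converts lower bounds into complete rounds.

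**Lemma 2:** Let $\gamma>0$, $t\ge0$ and $x,g\ge0$ satisfy $x^{\rm T}g=\|g\|^2>0$ and $F(g)>0$. Then there are instances with $M=K=1$ and $\alpha_{\rm sm}/w_1^2=\gamma$ in which one round leaves $w_1$ unchanged and multiplies $f$ by a factor arbitrarily close to $F(p)/F(g)$.

*Proof:* By continuity we may assume $t>0$. Let $w_1=\omega=\sqrt{\alpha_{\rm sm}/\gamma}$, and scale $(x,g,t)$ by a common factor so that $t=\alpha_{\rm sp}/\omega$. Put $h_1=g/\omega+\epsilon\mathbf 1$ and $X=\kappa(x+\omega\epsilon\mathbf 1)^{\rm T}$, where $\kappa$ is determined by $Xh_1=\omega\|h_1\|^2$. For $\epsilon<\omega$, (2) does not change $w_1$. As $\epsilon\to0$, we have $\kappa\to1$ and $c_0\to0$. □

## 3. Increase of Objective Value for Graph Laplacians

If $L^{\rm T}L$ is a graph Laplacian, then

$$z^{\rm T}Qp=\sum_{i<j}(-Q_{ij})(z_i-z_j)(p_i-p_j)\ge0,\tag{10}$$

because $z_i$ and $p_i$ are nondecreasing functions of $y_i$. This is the classical contraction property of Dirichlet forms [8].

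### 3.1 One Update

**Theorem 1:** If $L^{\rm T}L$ is a graph Laplacian, then (3) multiplies $f$ by at most $27/23$. No smaller constant is valid for all graph Laplacians, even for a complete round with $M=K=1$.

*Proof:* Since $x-p=Az+Qp$, (10) gives

$$F(p)\ge\|Az+Qp\|^2+p^{\rm T}Qp-6z^{\rm T}Qp.$$

For $\lambda\ge0$ and real $a,b$, expansion shows that

$$
\begin{aligned}
&((1+\lambda)a+\lambda b)^2+\lambda b^2-6\lambda ab-\frac{27\lambda^2a^2}{4(1+\lambda)}\\
&\qquad=\lambda(1+\lambda)\Big(b+\frac{\lambda-2}{1+\lambda}a\Big)^2+\frac{(\lambda-2)^2a^2}{4(1+\lambda)}\ \ge0.
\end{aligned}
$$

We sum this over an orthonormal eigenbasis of $Q$, with $\lambda$ the eigenvalue and $a,b$ the coordinates of $z,p$. Together with (9), this yields

$$F(p)\ge\tfrac{27}4z^{\rm T}QSQz\ge\tfrac{27}4\big(F(p)-F(g)\big),$$

that is, $F(p)\le\frac{27}{23}F(g)$.

For sharpness, let $t=3$, and let $Q$ be the Laplacian of $\nu^4$ disjoint stars and one isolated vertex. Each star has $\nu$ leaves and edge weights $2/\nu$. Set $(x_i,g_i)=(9,2)$ at the centers, $(0,0)$ at the leaves, and $(14\nu^3-\nu,\,14\nu^3)$ at the isolated vertex. Then $(x-g)^{\rm T}g=0$.

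The value of $y$ at a center is $y_{\rm c}=9/(3-4/(\nu+2))$, which tends to $3$. Its value at a leaf is $2y_{\rm c}/(\nu+2)$. Hence $p$ vanishes at the leaves for large $\nu$ and tends to zero at the centers. Each star contributes $81+o(1)$ to $F(p)$ and $49+12+8=69$ to $F(g)$. The isolated vertex contributes $O(\nu^3)$ to both. Thus $F(p)/F(g)\to27/23$, and Lemma 2 applies. □

Taking $g$ to be the constrained minimizer, we see that clipping solves the subproblem for $h_k$ within the factor $27/23$, whatever its condition number.

### 3.2 One Round

Theorem 1 allows a factor $(27/23)^K$ in one round. The true growth is linear.

**Theorem 2:** If $L^{\rm T}L$ is a graph Laplacian, then one round multiplies $f$ by at most $(1+\sqrt K)^2$. Conversely, there is an absolute constant $c>0$ such that, for every $K\ge8$, some instance with $L=L_1$ and $M=1$ has a round in the order (4) that multiplies $f$ by at least $cK$.

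The example uses the following estimates.

**Lemma 3:** Let $L=L_1$ and $\gamma=\lambda^2$, where $1\le\lambda\le N$ is an integer. Then $S$ is entrywise positive, and

1. $S_{ik}\le3S_{ik'}$ for all $i$ and all $k,k'\le\lambda$;
2. $S_{ik}\ge1/(9\lambda)$ for all $i,k\le\lambda$.

*Proof:* The matrix $A$ is irreducible and strictly diagonally dominant with nonpositive off-diagonal entries, so $S$ is positive. For $k<i$, the ratios $\rho_k=S_{i,k+1}/S_{ik}$ satisfy $\rho_k=2+\lambda^{-2}-1/\rho_{k-1}$ with $\rho_0=1$. Since $2+\lambda^{-2}\le e^{1/\lambda}+e^{-1/\lambda}$, induction gives $1\le\rho_k\le e^{1/\lambda}$. The same argument applies from the right end, and the first claim follows.

The vector $v_k=[1-|k-i|/\lambda]_+$ has $\|v\|_A^2\le3\lambda$. The Cauchy–Schwarz inequality gives $S_{ii}\ge v_i^2/\|v\|_A^2\ge1/(3\lambda)$, so the first claim implies the second. □

*Proof of Theorem 2:* By (10), $z^{\rm T}Qz\le y^{\rm T}Qy$. Hence (8) and (7) give

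$$F(p)-F(g)\le2g^{\rm T}Qy\le2\sqrt{g^{\rm T}Qg\cdot F(g)}.$$

So the update of $h_k$ increases $\sqrt f$ by at most $\sqrt{\pi_k}$, where $\pi_k=\frac{\alpha_{\rm sm}}2\|Lh_k\|^2$ is evaluated at the start of the round. At that time $\sum_k\sqrt{\pi_k}\le\sqrt{Kf}$. This proves the upper bound.

For the lower bound, we specify each column by its pair $(\gamma_k,g_k)$ from (5), and specify $X$ through the residual $r=(X-WH^{\rm T})^{\rm T}$. We first take all thresholds $t$ to be zero. We also allow $\gamma_k=0$, for which $S=I$, and $\gamma_k=\infty$, for which $S$ takes the mean. An update replaces $g_k$ with $[S(r+g_k)]_+$ and preserves $r+g_k$.

Let $J$ be the largest integer with $2\cdot4^J\le K$, and put

$$a_j=864^j,\qquad\lambda_j=2\cdot432^{2(J-j)},\qquad N=3\lambda_0/2 .$$

Then $a_j^2\lambda_j=4^j\lambda_0$ and $a_{j+1}\lambda_{j+1}=a_j\lambda_j/216$. Initially, let $r_i$ be $0$ on $[1,\lambda_0/2]$, $-1$ on $(\lambda_0/2,\lambda_0]$ and $1$ on $(\lambda_0,N]$. For $0\le j<J$, define

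$$P_j(i)=a_{j+1}\left[1-2(i-1)/\lambda_{j+1}\right]_+ .$$

This vector is supported on $[1,\lambda_{j+1}/2]$, and its sum lies between $a_{j+1}\lambda_{j+1}/4$ and $a_{j+1}\lambda_{j+1}/2$.

The first two columns are $(\infty,\mathbf 1)$ and $(0,0)$. They are followed by stages $j=0,\dots,J-1$. Stage $j$ consists of $2^{J+j}$ copies of $(\lambda_j^2,P_j/2^{J+j})$, then $(\lambda_{j+1}^2,0)$, then $(0,0)$. This uses at most $2\cdot4^J$ columns, and we repeat the first column to reach $K$.

The first column makes $X$ nonnegative. Since $r$ is orthogonal to $\mathbf 1$ and to every $P_j$, the updates of $W$ change nothing. We claim that, after $j$ stages,

$$-2a_j\le r\le0,\qquad r_i\le-a_j/72\quad\text{for }\lambda_j/2<i\le\lambda_j.\tag{11}$$

A column $(\infty,\mathbf 1)$ is unchanged because $r$ has mean zero, and a column $(0,0)$ replaces $r$ with $\min(r,0)$. So (11) holds for $j=0$.

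Assume (11) for $j$. For $\gamma=\lambda_j^2$, Lemma 3 gives

$$(S(r+P_j))_i\le\Big(\min_{k\le\lambda_j}S_{ik}\Big)\Big(-\frac{a_j\lambda_j}{144}+\frac{3a_{j+1}\lambda_{j+1}}2\Big)=0\quad\text{for all }i.$$

In each of the first $2^{J+j}$ updates of the stage, $S$ is applied to a vector that is at most $r+P_j$. These columns therefore become zero, and the residual becomes $r+P_j$. The next column becomes $g=[S(r+P_j)]_+$ with $\gamma=\lambda_{j+1}^2$. By $S\mathbf 1=\mathbf 1$ and Lemma 3, we have $0\le g\le a_{j+1}$ and

$$g_i\ge a_{j+1}/36-2a_j\ge a_{j+1}/72\quad\text{for }i\le\lambda_{j+1}.$$

The last column leaves the residual $\min(r+P_j-g,0)$, which satisfies (11) for $j+1$.

By (11), the final value of $2f$ is at least $\|r\|^2\ge4^J\lambda_0/(2\cdot72^2)$. Its initial value is

$$\lambda_0+\sum_{j<J}\frac{\lambda_j^2}{2^{J+j}}\cdot\frac{2a_{j+1}^2}{\lambda_{j+1}}\le(1+8\cdot432^4)\lambda_0 .$$

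Since $4^J>K/8$, the ratio is at least a constant multiple of $K$.

The final residual depends continuously on the thresholds and on $\gamma_k\in[0,\infty]$. We replace $\gamma_k=0$ and $\gamma_k=\infty$ with small and large positive values. This leaves the initial smoothness penalty unchanged, because those $g_k$ are constant vectors. We then put $w_k=\sqrt{\alpha_{\rm sm}/\gamma_k}$, take $\epsilon\le\min_kw_k$, and multiply $r$ and all $g_k$ by a large common factor. The thresholds and the sparseness penalty become negligible, and we obtain an instance of (1) with at least half the above ratio. □

## 4. Increase of Objective Value for Second Differences

Let $L=L_2$ and $N\ge3$. We denote by $\Gamma(N,\gamma)$ the supremum of the factor by which (3) multiplies $f$, over all instances and feasible points with $\alpha_{\rm sm}/\|w_k\|^2=\gamma$. In this section, $c$ and $C$ are positive absolute constants that may change from line to line.

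**Theorem 3:** For all $N\ge3$ and $\gamma>0$,

$$c\,(1+\gamma^{3/4}+\gamma/N)\le\Gamma(N,\gamma)\le C\,(1+\gamma^{3/4}+\gamma/N).$$

If $\gamma\to\infty$ and $N/\gamma^{1/4}\to\infty$, then $\Gamma(N,\gamma)=(\sqrt2+o(1))\gamma^{3/4}$.

We prove the theorem by two lemmas. The first shows that the main loss from clipping occurs at the ends of the column, and the second estimates the values there. Put $\ell=\lfloor\min(\gamma^{1/4},N-2)\rfloor$ and $\Delta_iv=v_{i-1}-2v_i+v_{i+1}$. The telescoping step below is a discrete form of an idea used for truncations of functions with bounded Hessian [9].

**Lemma 4:** If $\ell\ge2$, $g\ge0$ and $v=g-y$, then

$$\|Lz\|\le\sqrt{v_1^2+v_N^2}+C\sqrt{F(g)}/\ell .$$

*Proof:* Minimizing over $g_i\ge0$ shows that $(g_i-y_i)^2+2tg_i\ge y_iz_i\ge z_i^2$. Hence (7) gives

$$\gamma\|Ly\|^2\le F(g),\qquad\|z\|^2\le\sum_iy_iz_i\le F(g).\tag{12}$$

Partition $\{2,\dots,N-1\}$ into intervals $\mathcal I$ with between $\ell$ and $2\ell$ elements. Let $\hat{\mathcal I}$ consist of the indices within distance $\ell$ of $\mathcal I$. Let $b$ be the sum of the absolute second differences of $y$ within $\hat{\mathcal I}$, and let $\sigma$ be the largest absolute first difference there.

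The function $\min(\cdot,t)$ is concave and $1$-Lipschitz, so $\Delta_iz\le|\Delta_iy|$. Telescoping gives

$$\sum_{i\in\mathcal I}|\Delta_iz|\le2b+D_--D_+,$$

where $\mathcal I=\{n+1,\dots,n'\}$, $D_-=z_{n+1}-z_n$ and $D_+=z_{n'+1}-z_{n'}$. We have $|D_\pm|\le\sigma$, so the right-hand side is at most $6b$ if $\sigma\le2b$.

If $\sigma>2b$, then $y$ is monotone on $\hat{\mathcal I}$ with steps of size at least $\sigma/2$. By symmetry, assume it is increasing. Then $D_+\ge0$, and we need only bound $D_-$ when it is positive. In that case $y_n<t$.

If $n\ge\ell$, the $\ell$ values $z_i=y_i$ with $n-\ell<i\le n$ are at least $\sigma/2$ apart. Their squares sum to at least $\sigma^2(\ell^3-\ell)/48$, so

$$D_-^2\le C\ell^{-3}\sum_{i\in\hat{\mathcal I}}z_i^2 .$$

Otherwise $n=1$. Since $-y_1\le v_1$, we have $D_-\le|v_1|+\zeta$ with $\zeta=\min([z_2]_+,\sigma)$. If $\zeta>0$, then $z_i\ge\zeta$ and $y_i\ge(i-2)\zeta/2$ for $2\le i\le\ell+2$. Thus (12) gives $\zeta\le2\sqrt{F(g)}/\ell$.

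Each index belongs to a bounded number of the sets $\hat{\mathcal I}$. In particular, $\sum_{\mathcal I}b^2\le C\ell\|Ly\|^2\le CF(g)/\ell^3$. The lemma follows from (12) and the triangle inequality for the Euclidean norm over the intervals. □

Define $\mu>2$ by $\mu(\mu-1)^2(\mu-2)=4\gamma$, so that $\mu\sim\sqrt2\gamma^{1/4}$ as $\gamma\to\infty$. For a sequence $v$, put

$$d_i=v_{i+1}-v_i,\qquad B_i=\frac\mu2\left\{v_i^2+(v_i+(\mu-1)d_i)^2\right\}.$$

Completing the square, as in linear-quadratic control, gives an identity that can be checked by expansion:

$$v_i^2+\gamma(\Delta_{i+1}v)^2+B_{i+1}-B_i=\Big(v_i+\mu d_i+\frac{\mu(\mu-1)}2\Delta_{i+1}v\Big)^2.\tag{13}$$

**Lemma 5:** If $\ell\ge2$, then $v_1^2+v_N^2\le(C/\ell)\|v\|_A^2$ for all $v$. In the limit of Theorem 3, $C/\ell$ can be replaced with $(2+o(1))/\mu$.

*Proof:* Consider $\ell$ consecutive indices starting at $n$. Let $\mathcal E$ be the sum of the terms of $\|v\|^2+\gamma\|Lv\|^2$ that involve only these indices. On this interval,

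$$|v_{n+j}-v_n-jd_n|\le\ell^{3/2}\sqrt{\mathcal E/\gamma}\le\sqrt{\mathcal E/\ell}.$$

Therefore

$$\ell v_n^2+\ell^3d_n^2\le C\sum_{j=0}^{\ell-1}(v_n+jd_n)^2\le C\mathcal E .$$

Applying this at both ends proves the first claim.

In the limit of Theorem 3, one of $\lfloor N/\ell\rfloor$ disjoint intervals has $\mathcal E\le\|v\|_A^2/\lfloor N/\ell\rfloor$. Let $n$ be its first index. We sum (13) for $i<n$, and do the same for the reversed sequence from $N$ down to $n+2$. The two sums use disjoint terms of $\|v\|_A^2$, and their inner boundary terms are at most $C(\ell v_n^2+\ell^3d_n^2)$. Hence $\frac\mu2(v_1^2+v_N^2)\le(1+o(1))\|v\|_A^2$. □

*Proof of Theorem 3:* By (8), $F(p)\le F(g)+\gamma\|Lz\|^2$. If $\ell<2$, then $\gamma<16$ or $N=3$, and $\|Lz\|^2\le16\|z\|^2\le16F(g)$ suffices. Otherwise both upper bounds follow from Lemmas 4 and 5, since $\|g-y\|_A^2\le F(g)$.

For the lower bounds we may assume that $\gamma$ is large, because $\Gamma\ge1$. Let $e_1$ be the first unit vector, and take

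$$t=0,\qquad a=(-1,0,1,\dots,N-2)^{\rm T},\qquad x=a+e_1\ge0 .$$

Then $y=a+Se_1$ and $|S_{i1}|\le\sqrt{S_{11}}\le1$. Thus $z_1=S_{11}-1$, $|z_2|\le\sqrt{S_{11}}$ and $z_3=0$. Lemma 5 gives $S_{11}=\max_{v\ne0}v_1^2/\|v\|_A^2\le C/\ell$. By (7),

$$F(p)\ge\gamma\|Lz\|^2\ge(1-o(1))\gamma\qquad(\ell\to\infty).\tag{14}$$

For fixed $N$ and $\gamma\to\infty$, $y$ tends to an affine sequence with $y_1<0<y_N$. Its negative part is not affine, so $\|Lz\|$ has a positive limit. Together with (14), this shows that $F(p)\ge c\gamma$ for all $N\ge3$ and all $\gamma$ above an absolute constant.

Now let $v$ satisfy $v_1=1$ and $a+v\ge0$. Let $g=\kappa(a+v)$ be the orthogonal projection of $x$ onto the line through $a+v$. Then $x^{\rm T}g=\|g\|^2$ and

$$F(g)\le\|v\|^2+\kappa^2v^{\rm T}Qv .$$

Also $F(g)>0$, because $x$ is not affine. The choice $v=\mathbf 1$ gives $F(g)\le N$, and Lemma 2 gives $\Gamma\ge c\gamma/N$. This also covers the term $\gamma^{3/4}$ when $N$ is bounded.

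For the second choice, let $v_1=1$ and $v_2=1-1/(\mu-1)>0$. Continue the sequence indefinitely so that the right-hand side of (13) vanishes. Then $B_i$ is nonincreasing with $B_1=\mu/2$. Hence $|v_i|\le1$, and the first $N$ entries satisfy $a+v\ge0$ and $\|v\|_A^2\le\mu/2$. Moreover $\|a+v-x\|\le\sqrt N=o(\|x\|)$, so $\kappa\to1$ as $N\to\infty$. Therefore $F(g)\le(1+o(1))\mu/2$. Lemma 2 now gives $\Gamma\ge c\gamma^{3/4}$ for large $N$. With (14), it gives $\Gamma\ge(2-o(1))\gamma/\mu$ in the stated limit. □

## 5. Non-Convergence of HALS Algorithm

Let $K=1$, and let $(w^{(l)},h^{(l)})$ be the solution after $l$ rounds. Write $h(w)$ for the result of (3), and $\Phi(w)$ for the result of then applying (2). For $l\ge1$, we have $h^{(l)}=h(w^{(l)})$ and $w^{(l+1)}=\Phi(w^{(l)})$.

Without penalties and lower bounds, this is the power method up to scaling. With them, it can imitate Euler's method for any differential equation. The statement is in the spirit of Smale's theorem on competing species [10].

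**Theorem 4:** Let $L\in\{L_1,L_2\}$, $K=1$, $M=d+1\ge2$ and $\alpha_{\rm sp}>M\epsilon^3$. Let $\Omega\subset\mathbb R^d$ be compact, $V:\Omega\to\mathbb R^d$ continuous and $\delta>0$. Then there are $N$, a positive matrix $X$, a number $\tau\in(0,\delta)$ and affine coordinates $(s,\xi)$ on $\mathbb R^M$ with the following property. All points of $[-1,1]\times\Omega$ are feasible, and $\Phi$ maps each of them to a point $(s',\xi')$ with

$$|s'|<\delta,\qquad\|\xi'-\xi-\tau V(\xi)\|<\delta\tau .$$

**Theorem 5:** Let $L\in\{L_1,L_2\}$, $K=1$, $M=3$ and $\alpha_{\rm sp}>3\epsilon^3$. For some $N$, there is a nonempty open set of positive matrices $X$ and feasible initial solutions on which $f(w^{(l)},h^{(l)})$ does not converge. On this set, no limit point of the iterates is a fixed point of the algorithm or a stationary point of (1).

The hypothesis holds for the values $\alpha_{\rm sp}=\alpha_{\rm sm}=0.1$ and $\epsilon=0.001$ used in [6]. We prove both theorems by two lemmas. The first computes $\Phi$ and $f$ for a family of data, and the second chooses a member of this family.

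Put $\omega=\sqrt{\alpha_{\rm sp}/(M\epsilon)}>\epsilon$, and define $Q$ and $A$ with $\gamma=\alpha_{\rm sm}/(M\omega^2)$. Fix an $M\times d$ matrix $U$ with $U^{\rm T}\mathbf 1=0$ and $U^{\rm T}U=MI$, so that $UU^{\rm T}=MI-\mathbf 1\mathbf 1^{\rm T}$. Consider $u,\theta\in\mathbb R^N$, an $N\times d$ matrix $C$ with rows $c_i^{\rm T}$, and an index set $\mathcal O$ such that

(a) $\mathbf 1^{\rm T}u=\mathbf 1^{\rm T}\theta=0$, $C^{\rm T}\mathbf 1=0$ and $u\le\mathbf 1$;

(b) if $i\in\mathcal O$, then $u_j=1$ whenever $|j-i|\le2$;

(c) if $i\notin\mathcal O$, then either $u_i<1$, or $\theta_i+c_i^{\rm T}\xi<0$ throughout $\Omega$.

In this section, $p=p(\xi)$ has entries $[\theta_i+c_i^{\rm T}\xi]_+$ on $\mathcal O$ and zero elsewhere. For $\eta>0$, we define the data and the coordinates by

$$b=\mathbf 1+A(u+\eta\theta),\qquad X=\omega\epsilon(\mathbf 1b^{\rm T}+UC^{\rm T}A),\qquad w=\omega\big((1+\eta^{3/2}s)\mathbf 1+\eta U\xi\big).$$

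**Lemma 6:** As $\eta\to0$, uniformly on $[-1,1]\times\Omega$,

$$s'=O(\eta^{1/2}),\qquad\xi'=\frac1NC^{\rm T}Ap+O(\eta^{1/2}),$$

$$\frac{2f(w,h(w))}{\alpha_{\rm sp}\epsilon}=f_\eta+\eta^2\Psi(\xi)+O(\eta^{5/2}).$$

Here $f_\eta$ does not depend on $(s,\xi)$, and $\Psi(\xi)=N\|\xi\|^2+p^{\rm T}Ap-2(\theta+C\xi)^{\rm T}Ap$.

*Proof:* Put $\rho=(1+\eta^{3/2}s)^2+\eta^2\|\xi\|^2$ and $x=(1+\eta^{3/2}s)b+\eta AC\xi$. Then $\|w\|^2=M\omega^2\rho$ and $X^{\rm T}w=\alpha_{\rm sp}x$. The vector clipped in (3) is

$$\epsilon(\rho I+Q)^{-1}(x-\mathbf 1)=\epsilon\big(u+\eta(\theta+C\xi)+O(\eta^{3/2})\big).$$

For small $\eta$, we therefore have $h(w)=\epsilon(\mathbf 1+g)$, where $g=\eta p+O(\eta^{3/2})$ and $g$ vanishes outside $\mathcal O$. By (b), $b_i=2+\eta(A\theta)_i$ on $\mathcal O$. With (a), this gives

$$b^{\rm T}(\mathbf 1+g)=N+2\mathbf 1^{\rm T}g+\eta\theta^{\rm T}Ag=\|\mathbf 1+g\|^2+O(\eta^2).\tag{15}$$

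Consequently,

$$\frac{Xh}{\|h\|^2}=\omega\Big((1+O(\eta^2))\mathbf 1+\frac{UC^{\rm T}Ag}{\|\mathbf 1+g\|^2}\Big).$$

This vector is near $\omega\mathbf 1$, so it is not clipped. The formulas for $s'$ and $\xi'$ follow.

Up to a term independent of $(s,\xi)$, the quantity $2f/(\alpha_{\rm sp}\epsilon)$ equals

$$-2x^{\rm T}(\mathbf 1+g)+\rho\|\mathbf 1+g\|^2+2\mathbf 1^{\rm T}g+g^{\rm T}Qg .$$

When the first equality in (15) is substituted, the terms $\mathbf 1^{\rm T}g$ and $N\eta^{3/2}s$ cancel. The remaining nonconstant part is $\eta^2\Psi(\xi)+O(\eta^{5/2})$. □

**Lemma 7:** Let $V_0(\xi)=\sum_{j=1}^Jr_j[a_j^{\rm T}\xi+\beta_j]_+$ with $r_j,a_j\in\mathbb R^d$ and $\beta_j\in\mathbb R$. There are $\tau\in(0,\delta)$, $N$ and data satisfying (a)–(c) such that $X$ is positive at $\eta=0$ and

$$\Big\|\frac1NC^{\rm T}Ap(\xi)-\xi-\tau V_0(\xi)\Big\|<\frac{\delta\tau}2\quad\text{on }\Omega .$$

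*Proof:* Let $N$ be a large multiple of $20M$. Divide the indices into three zones, according as $i/N$ lies in $(0,2/5]$, $(2/5,9/20]$ or $(9/20,1]$. The matrix $Q$ has bounded entries, bandwidth at most two and zero row sums. It therefore maps the samples of a fixed continuous function to a vector that tends uniformly to zero as $N\to\infty$.

Choose a continuous function $\chi$ that vanishes on $[0,9/20]$, takes values in $(0,1]$ on $(9/20,1]$, and has integral greater than $1/2$. Put $u_i=1-\kappa\chi(i/N)$, with $\kappa$ determined by $\mathbf 1^{\rm T}u=0$. The limit of $\kappa$ is less than $2$. Thus $\mathbf 1+Au$ is positive for large $N$, and equals $2+o(1)$ in the first two zones.

The first zone produces the term $\xi$. Choose a continuous function $\psi$ with compact support in $(0,2/(5M))$, $0\le\psi<2$ and $\int\psi^2=1/M$. This is possible because $8/(5M)>1/M$. In this zone, set

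$$c_i=\sum_{m=1}^M\psi\Big(\frac iN-\frac{2(m-1)}{5M}\Big)U^{\rm T}e_m .$$

Then $\sum c_i=0$ and $N^{-1}\sum c_ic_i^{\rm T}\to I$. The entries of $Uc_i$ are at least $-\max\psi>-2$, so the corresponding columns of $X$ are positive for large $N$.

Put the whole first zone in $\mathcal O$, with a common value of $\theta_i$ so large that $\theta_i+c_i^{\rm T}\xi>0$ on $\Omega$. Since $C$ will vanish near the boundary of the zone, the rows of $AC$ in the zone sum to zero. Its contribution to $C^{\rm T}Ap/N$ therefore tends uniformly to $\xi$.

The second zone produces $\tau V_0$. There $A_{ii}$ and $A_{i,i+1}<0$ do not depend on $i$ or $N$. A *cell* for the $j$-th term consists of nine consecutive indices with center $i$, where we set

$$c_i=\lambda a_j,\qquad c_{i+1}=\lambda\frac{r_j-A_{ii}a_j}{A_{i,i+1}},\qquad c_{i+3}=-c_i-c_{i+1},\qquad\theta_i=\lambda\beta_j .$$

Only the center belongs to $\mathcal O$, and all rows of $C$ not yet specified are zero. The $i$-th row of $AC$ is $\lambda r_j^{\rm T}$, so the cell contributes $\lambda^2r_j[a_j^{\rm T}\xi+\beta_j]_+/N$. Fix $\lambda>0$, independently of $N$, so small that the entries of $UC^{\rm T}A$ in this zone exceed $-1$. Fix $\nu>0$ with $9J\nu<1/20$ and $\tau=\lambda^2\nu<\delta$. At the beginning of the zone, place $\lfloor\nu N\rfloor$ disjoint cells for each term. Their total contribution tends uniformly to $\tau V_0$.

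Finally, take $\theta_i$ sufficiently negative at the other indices of the second zone. The third zone is disjoint from $\mathcal O$. There we set $\theta_i=0$, except that $\theta_N$ is chosen to make $\mathbf 1^{\rm T}\theta=0$. All requirements hold for large $N$. □

*Proof of Theorem 4:* Linear combinations of the functions $[a^{\rm T}\xi+\beta]_+$ are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$ [11]. Choose $V_0$ within $\delta/4$ of $V$ on $\Omega$. Apply Lemma 7, and then Lemma 6 with sufficiently small $\eta$. □

*Proof of Theorem 5:* We use the above construction with

$$\Omega=\{\xi\in\mathbb R^2:\tfrac12\le\|\xi\|\le\tfrac32\},\qquad V(\xi)=(1-\|\xi\|)\xi+(-\xi_2,\xi_1)^{\rm T}.$$

One step changes the radius $\varrho=\|\xi\|$ by $\tau\varrho(1-\varrho)+O(\delta\tau)$, and the polar angle by $\tau+O(\delta\tau)$. For small $\delta$, $\Phi$ maps $D=[-1,1]\times\Omega$ into its interior and advances the angle by an amount in $(\tau/2,2\tau)$. Every orbit in $D$ therefore visits each of

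$$D_+=D\cap\{\xi_1\ge1/4\},\qquad D_-=D\cap\{\xi_1\le0\}$$

infinitely often.

To separate the objective values on these sets, we include in $V_0$ a term with $r_j=0$, $a_j=e_1$ and $\beta_j=0$. Let $i$ be the center of one of its cells. Before choosing $\eta$, lower $\theta_{i+1}$ and raise $\theta_N$ by the same amount $\Theta$. This preserves (a)–(c), the function $p$, and the value of $X$ at $\eta=0$. It adds $2\Theta\lambda A_{i,i+1}[\xi_1]_+$ to $\Psi$. Since $A_{i,i+1}<0$, taking $\Theta$ large and then $\eta$ small gives

$$\max_{D_+}f(w,h(w))<\min_{D_-}f(w,h(w)).$$

Thus $f$ does not converge along any orbit in $D$.

The properties used here are strict inequalities on compact sets, so they survive small changes of $X$. The point $w^{(1)}$ depends continuously on $(X,h^{(0)})$, and it lies in the interior of $D$ when $h^{(0)}\in h(D)$. This gives the open set.

Every limit point has the form $(w,h(w))$ with $w\in D$. If it were a fixed point, then $\Phi(w)=w$. The same would hold at a stationary point, because $f$ is strictly convex in $w$. Both cases contradict the advance of the angle. □

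## 6. Conclusion

We have determined the worst increase of the objective value under the HALS algorithm. For graph Laplacians, the factor is $27/23$ for one update and of order $K$ for one round. For second differences, it is of order $1+\gamma^{3/4}+\gamma/N$ for one update. We have also shown that the algorithm can oscillate forever in rank one. Hence the global convergence theorem for GSHALS in [6] does not extend to the original algorithm, even if its own fixed points are accepted as solutions.

These are worst-case results. The constant in the lower bound of Theorem 2 is very small, and the oscillations in Theorem 5 have small amplitude and occur near $h=\epsilon\mathbf 1$. Two questions remain open: the best one-update constant for the particular matrix $L_1$, and whether, for graph Laplacians and fixed $K$, the increase over many rounds is bounded by a constant factor.
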